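\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\def\E{{\mathbb{E}}}
\def\P{{\mathcal{P}}}
\def\A{{\mathcal{A}}}
\def\S{{\mathcal{S}}}
\def\Z{{\mathcal{Z}}}
\def\Bin{{\mathrm{Bin}}}
\newcommand{\pt}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Exact Relativity Bounds and Optimal Surrogates for Policy Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well trajectories of an old policy can predict the return that a new policy gains or loses when it is moved from a source environment to a target environment. For the surrogate behind Relative Policy Optimization (RPO), Xu et al.\ bound the error by $O(H^3\delta_1\delta_2)$. Here rewards lie in $[0,1]$, $H$ is the effective horizon, and $\delta_1,\delta_2$ are the total variation discrepancies of the dynamics and of the policies. We find the smallest valid constant in their theorem, in closed form and for all parameter values. It is at most $4H^2\delta_2\min(1,H\delta_1)$, which saves up to a factor $H$, and a finite MDP attains it. We then go below this limit by changing the surrogate. For every $k$, we construct a surrogate of degree $k$ in the new policy whose error is of order $\delta_1\delta_2^{k+1}$ and decays geometrically in $k$ on trust regions of any size. It is minimax optimal among all surrogates of degree $k$, up to a factor $2$ in the error and a factor $e$ in the radius, and its leading constant is optimal as $\delta_2\to0$. For mixture updates we determine the minimax error exactly.
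\end{abstract}

\section{Introduction}
A policy trained by reinforcement learning (RL) in a simulator is often deployed under different dynamics. The simulator, or \emph{source}, can evaluate any candidate policy cheaply. The \emph{target} has only been observed under the policy that is currently deployed. A safe update therefore needs a surrogate for the target return of the candidate, together with an error bound. Three lines of work supply such bounds.

The first line fixes the policy and varies the dynamics. It starts from the simulation lemma \citep{kearns2002} and underlies guarantees for model-based RL \citep{luo2019,janner2019}. \citet{lobel2024} found the exact worst case of the simulation lemma.

The second line fixes the dynamics and varies the policy. It contains the bounds of \citet{kakade2002}, \citet{schulman2015} and \citet{achiam2017}, and recent finite-horizon versions \citep{qi2026,ping2026}. \citet{tang2020} extend the surrogate to a Taylor series in the policy, whose convergence is guaranteed only when the policy change is small compared with the inverse horizon.

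The third line varies both. \citet{metelli2018} bound the improvement from a joint update of policy and model. Other methods correct a simulator with real data \citep{abbeel2006,rakhsha2022} or use it as a control variate \citep{hemo2026}. The work closest to ours is that of \citet{xu2024}. They approximate the \emph{dynamics-induced gap}, the target return minus the source return, using a source critic and target transitions of the old policy. Their main bound (their Theorem~2) has order $H^3\delta_1\delta_2$, and we know of no later improvement of it. At a fixed dynamics discrepancy, it exceeds the whole range of returns unless $\delta_2=O(H^{-2})$.

This paper determines how far that bound can be improved, first for the same surrogate and then for surrogates of any degree. Our tool is a lemma that gives the exact worst case of any linear surrogate as the norm of an explicit signed measure. Evaluating this norm yields the optimal constant for the RPO surrogate (Theorem~\ref{thm:exact}), which stays informative up to steps of order $H^{-1}$ for every $\delta_1$. It also yields the optimal constant for the entire relativity gap, and a bound of order $H^2\delta_1\delta_2$ for Gaussian models. We then introduce higher-order surrogates and prove matching lower bounds (Theorems~\ref{thm:higher} and~\ref{thm:minimax}). These surrogates give an update that improves the target return monotonically, whatever the dynamics discrepancy.

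\section{Preliminaries}
\textbf{Reinforcement Learning}.
The state and action spaces $\S,\A$ are standard Borel, for example finite. The source dynamics $\P$ and the target dynamics $\P'$ share an initial distribution, a discount $\gamma\in(0,1)$ and a reward $r(s,a,s')\in[0,R]$. Adding a constant to $r$ changes none of the errors below, so any reward interval of length $R$ is covered. We number steps from $1$, write $r_t=r(s_t,a_t,s_{t+1})$, and set
\[
J(\P,\pi)=\E_{\P,\pi}\sum_{t\ge1}\gamma^{t-1}r_t,\qquad
\Delta(\pi)=J(\P',\pi)-J(\P,\pi).
\]
The functions $V^{\P,\pi}$, $Q^{\P,\pi}$ and $A^{\P,\pi}=Q^{\P,\pi}-V^{\P,\pi}$ are the usual ones. The old policy is $\pi'$ and the new policy is $\pi$. An \emph{instance} consists of the two MDPs and the two policies.

\textbf{Discrepancies}.
Let $\|m\|$ be the total mass of $|m|$ for a signed measure $m$, so that $D_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. An instance is \emph{$(\delta_1,\delta_2)$-close}, with $\delta_1,\delta_2\in[0,1]$, if
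\[
\sup_{s,a}D_{TV}\big(\P(\cdot|s,a),\P'(\cdot|s,a)\big)\le\delta_1,\qquad
D(\pi,\pi'):=\sup_sD_{TV}\big(\pi(\cdot|s),\pi'(\cdot|s)\big)\le\delta_2 .
\]
Throughout, $[n]=\{1,\dots,n\}$, $[0]=\emptyset$, $0^0=1$, and
\[
p=1-\delta_1,\qquad q=1-\delta_2,\qquad H=\frac1{1-\gamma},\qquad H_x=\frac1{1-\gamma x}.
\]

\textbf{The RPO Bounds}.
Let $\E_t$ draw $s_t$ by running $\pi'$ in $\P'$, then $a_t\sim\pi(\cdot|s_t)$ and $s_{t+1}\sim\P'(\cdot|s_t,a_t)$. The two surrogates of \citet{xu2024} are
\begin{align*}
L_{\pi'}(\pi)&=\sum_{t\ge1}\gamma^{t-1}\E_t\big[r_t+\gamma V^{\P,\pi'}(s_{t+1})-Q^{\P,\pi'}(s_t,a_t)\big],\\
G_{\pi'}(\pi)&=\sum_{t\ge1}\gamma^{t-1}\E_t\big[r_t+\gamma V^{\P,\pi'}(s_{t+1})-V^{\P,\pi'}(s_t)\big].
\end{align*}
Their Theorem~2 states that
\begin{equation}\label{eq:old}
\Delta(\pi)\ge L_{\pi'}(\pi)-C_1,\qquad
C_1=4\gamma RH^2\delta_1\min\big((\gamma^2+2)H\delta_2,\ 1+H\delta_2\big).
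\end{equation}
Their Proposition~3 bounds the entire \emph{relativity gap} $J(\P',\pi)-J(\P,\pi')$ below by $G_{\pi'}(\pi)-C_2$. The constant $C_2$ is at least $2\gamma\epsilon H^2\delta_1$, where $\epsilon$ is the largest absolute advantage.

\textbf{Hybrid Rewards}.
For $X,Y\subseteq[n]$, let $F_n(X,Y)$ be the expectation of $r_n$ in the following process. Step $t$ uses $\P'$ if $t\in X$ and $\P$ otherwise. It uses $\pi$ if $t\in Y$ and $\pi'$ otherwise. Writing out the value functions as sums of rewards gives
\begin{align}
\Delta(\pi)&=\sum_{n\ge1}\gamma^{n-1}\big[F_n([n],[n])-F_n(\emptyset,[n])\big],\label{eq:hD}\\
L_{\pi'}(\pi)&=\sum_{n\ge1}\gamma^{n-1}\sum_{t=1}^n\big[F_n([t],\{t\})-F_n([t-1],\{t\})\big],\label{eq:hL}\\
G_{\pi'}(\pi)&=\sum_{n\ge1}\gamma^{n-1}\sum_{t=1}^n\big[F_n([t],\{t\})-F_n([t-1],\emptyset)\big].\label{eq:hG}
\end{align}

\textbf{Dominating Pairs}.
Let $\mu_0,\mu_1$ and $\nu_0,\nu_1$ be probability measures on standard Borel spaces $\Xi$ and $\Z$, respectively. They \emph{dominate} an instance if there are Markov kernels $K$ and $M$ such that
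\begin{align*}
\P(\cdot|s,a)&=\textstyle\int K(\cdot|s,a,\xi)\,\mu_0(d\xi),&
\pi'(\cdot|s)&=\textstyle\int M(\cdot|s,\zeta)\,\nu_0(d\zeta),\\
\P'(\cdot|s,a)&=\textstyle\int K(\cdot|s,a,\xi)\,\mu_1(d\xi),&
\pi(\cdot|s)&=\textstyle\int M(\cdot|s,\zeta)\,\nu_1(d\zeta).
\end{align*}
This is the comparison of experiments of \citet{blackwell1953}. For $X\subseteq[n]$, let $\mu_X$ be the product measure on $\Xi^n$ whose $t$th factor is $\mu_1$ for $t\in X$ and $\mu_0$ otherwise. Define $\nu_Y$ in the same way.

\section{The Extremal Relativity Lemma}
By Eqs.~\eqref{eq:hD}--\eqref{eq:hG}, each surrogate error is a linear combination of hybrid rewards. The next lemma solves the worst-case problem for all such combinations.

\begin{lemma}\label{lem:ext}
Let $c_n(X,Y)$ be real numbers with $\sum_{X,Y\subseteq[n]}c_n(X,Y)=0$ for each $n$, and suppose that $\sum_n\gamma^n\sum_{X,Y}|c_n(X,Y)|<\infty$. Put
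\[
\Lambda=\sum_{n\ge1}\gamma^{n-1}\sum_{X,Y}c_n(X,Y)F_n(X,Y),\qquad
m_n=\sum_{X,Y}c_n(X,Y)\,\mu_X\otimes\nu_Y .
\]
Every instance dominated by $\mu_0,\mu_1,\nu_0,\nu_1$ satisfies
\[
|\Lambda|\le\frac R2\sum_{n\ge1}\gamma^{n-1}\|m_n\|.
\]
Equality is attained by a dominated instance, with either sign of $\Lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:ext}. The idea of simulating an adaptive process from independent draws of one fixed pair comes from optimal composition in differential privacy \citep{kairouz2015,dong2022}. We apply it to two pairs at once and to signed combinations of many processes. Two observations explain its use here.
\begin{itemize}
\item Being $(\delta_1,\delta_2)$-close is equivalent to being dominated by two pairs on three letters (Lemma~\ref{lem:tv}). For $\Lambda=\Delta(\pi)$ we obtain $|\Delta(\pi)|\le R(H-pH_p)$, which is the tight simulation lemma of \citet{lobel2024} in our setting.
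\item The absolute value is taken after the contributions of steps $1,\dots,n$ have been added. Cancellation between steps is therefore kept, whereas bounding each step separately loses it.
\end{itemize}

\section{Exact Bounds for Relative Policy Optimization}
We first keep the surrogate and the hypotheses of Eq.~\eqref{eq:old} and find the best constant.

\begin{theorem}\label{thm:exact}
Every $(\delta_1,\delta_2)$-close instance satisfies $|\Delta(\pi)-L_{\pi'}(\pi)|\le C_1^\star$, where
\begin{equation}\label{eq:C1}
C_1^\star=2R\big(H-H_q-pH_p+pH_{pq}\big)+\gamma R\,\delta_1^2(1-q^2)H^2H_p .
\end{equation}
Some $(\delta_1,\delta_2)$-close instance has $\Delta(\pi)=L_{\pi'}(\pi)-C_1^\star$. It has three actions, and a finite number of states that does not depend on $\gamma,\delta_1,\delta_2$. Moreover,
\begin{equation}\label{eq:C1simple}
C_1^\star\le4\gamma RH^2\delta_2\min(1,H\delta_1)\le\frac{C_1}{\max(1,H\delta_1)} .
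\end{equation}
\end{theorem}

Appendix~\ref{app:exact} contains the proof. For fixed $\delta_1>0$, the dependence on the horizon drops from cubic to quadratic. Inserting the tight simulation lemma into the proof of \citet{xu2024} does not achieve this. It bounds each of their two error terms by $2\gamma RH^2H_q\delta_1\delta_2$, which is still of order $H^3\delta_1\delta_2$ when $\delta_2\le1/H$.

The entire relativity gap can be treated in the same way.

\begin{proposition}\label{prop:gap}
Every $(\delta_1,\delta_2)$-close instance satisfies
\[
\big|J(\P',\pi)-J(\P,\pi')-G_{\pi'}(\pi)\big|\le C_2^\star:=R\,\delta_2\,(H+H_q)(H-H_{pq}),
\]
and equality is attained with either sign. Moreover, $C_2^\star\le2RH^2\delta_2\min\big(1,\gamma H(\delta_1+\delta_2)\big)$.
\end{proposition}

The proof is in Appendix~\ref{app:gap}. Unlike $C_2$, the constant $C_2^\star$ vanishes at $\delta_2=0$. That qualitative fact also follows from Theorem~1 of \citet{achiam2017}, applied in the target with the source critic. What is new is the exact value among constants that depend on $(R,\gamma,\delta_1,\delta_2)$; note that $C_2$ also uses $\epsilon$. At $\delta_1=0$ we get the exact worst-case error $R\delta_2(H^2-H_q^2)$ of the TRPO surrogate.

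Neither constant decreases if the policies must have full support. Both are approached by finite instances, and there we can mix both policies with a small multiple of the uniform policy and use continuity.

In continuous control, policies and learned dynamics are often Gaussian. Call an instance \emph{Gaussian} if $\P(\cdot|s,a)$ and $\P'(\cdot|s,a)$ are normal with a common covariance $\Sigma(s,a)$, and $\pi'(\cdot|s)$ and $\pi(\cdot|s)$ are normal with a common covariance $\Sigma(s)$. The means and dimensions are arbitrary, and the covariances may be singular. For these instances a factor $H$ is saved even when $\delta_1$ is small.

\begin{proposition}\label{prop:gauss}
Let $\delta_1,\delta_2\in(0,1)$, and let $C_1^{\rm G}$ be the supremum of $|\Delta(\pi)-L_{\pi'}(\pi)|$ over Gaussian $(\delta_1,\delta_2)$-close instances. Then
\[
C_1^{\rm G}\le4RH^2\delta_1\delta_2,\qquad
\liminf_{\delta_1,\delta_2\to0}\frac{C_1^{\rm G}}{\delta_1\delta_2}\ge2\gamma RH^2 .
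\]
\end{proposition}

The proof is in Appendix~\ref{app:gauss}.

Theorem~\ref{thm:exact} also exposes a weakness of $L_{\pi'}$. Consider the constant surrogate $\Delta(\pi')$, which ignores $\pi$. By Lemma~\ref{lem:ext}, its worst-case error is $2R\sum_n\gamma^{n-1}(1-p^n)(1-q^n)$. Eq.~\eqref{eq:cn} in the appendix shows that $C_1^\star$ is at least $\gamma$ times this number. Thus $L_{\pi'}$ is hardly better than a constant in the worst case, and a smaller order of error requires a different surrogate.

\section{Higher-Order Relative Surrogates}
For $S\subseteq[n]$, define
\[
\partial_S\Delta_n=\sum_{Y\subseteq S}(-1)^{|S\setminus Y|}\big[F_n([n],Y)-F_n(\emptyset,Y)\big].
\]
For a degree $k\ge0$ and a cutoff $N\in\{0,1,\dots,\infty\}$, put
\begin{equation}\label{eq:Lk}
L^{k,N}_{\pi'}(\pi)=\sum_{n=1}^N\gamma^{n-1}\sum_{S\subseteq[n],\,|S|\le k}\partial_S\Delta_n .
\end{equation}
In a finite MDP this is a polynomial of degree at most $k$ in the numbers $\pi(a|s)$. For $N=\infty$ it is the difference between the Taylor polynomials of \citet{tang2020} in the two environments. For example,
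\[
L^{1,\infty}_{\pi'}(\pi)=\Delta(\pi')+\sum_{t\ge1}\gamma^{t-1}\Big[\E_{s_t\sim\P',\pi';\,a\sim\pi}A^{\P',\pi'}(s_t,a)-\E_{s_t\sim\P,\pi';\,a\sim\pi}A^{\P,\pi'}(s_t,a)\Big].
\]
The next theorem shows that the two Taylor remainders cancel up to a factor that vanishes with $\delta_1$. It also shows how to choose the cutoff, which removes the restriction on the radius.

\begin{theorem}\label{thm:higher}
Every $(\delta_1,\delta_2)$-close instance satisfies
\begin{equation}\label{eq:taylor}
|\Delta(\pi)-L^{k,\infty}_{\pi'}(\pi)|\le\lambda_k\delta_2^{k+1},\qquad
\lambda_k=\gamma^kRH(2H)^{k+1}\min\big(1,(k+2)H\delta_1\big).
\end{equation}
With $N=\sup\{n\ge0:\binom n{k+1}(2\delta_2)^{k+1}\le1\}$, it also satisfies
\begin{equation}\label{eq:Uk}
|\Delta(\pi)-L^{k,N}_{\pi'}(\pi)|\le U_k:=R\sum_{n\ge1}\gamma^{n-1}(1-p^n)\min\Big(1,\tbinom n{k+1}(2\delta_2)^{k+1}\Big)\le\lambda_k\delta_2^{k+1}.
\end{equation}
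\end{theorem}

The proof is in Appendix~\ref{app:higher}. Already $k=1$ gives a surrogate that is affine in $\pi$, like $L_{\pi'}$, and has error of order $\delta_1\delta_2^2$ in place of $\delta_1\delta_2$.

We compare these surrogates with all polynomials, including those whose coefficients are chosen with full knowledge of the target. Define
\[
E_k=\sup\ \inf_{\deg f\le k}\ \sup_{\pi:\,D(\pi,\pi')\le\delta_2}|\Delta(\pi)-f(\pi)| ,
\]
where the outer supremum is over old policies $\pi'$ and pairs of finite MDPs with dynamics discrepancy at most $\delta_1$. Define $E_k^{\rm mix}(\beta)$ in the same way, with $\pi$ ranging over the mixture updates $(1-\beta)\pi'+\beta\tilde\pi$ of \citet{kakade2002}. For $\beta\in[0,1]$, let
\begin{equation}\label{eq:Bk}
B_k(\beta)=R\sum_{n\ge1}\gamma^{n-1}(1-p^n)\Pr\big(\Bin(n,\beta)>k\big)
=\frac R\gamma\big(H\theta_1^{k+1}-H_p\theta_p^{k+1}\big),
\end{equation}
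where $\theta_x=\gamma x\beta/(1-\gamma x(1-\beta))$. For $\beta>1$, set $B_k(\beta)=B_k(1)$.

\begin{theorem}\label{thm:minimax}
For all $\gamma,\delta_1,\delta_2$ and $k\ge0$, the following hold.
\begin{enumerate}
\item[(a)] $B_k(2\delta_2)\le E_k\le U_k\le\min\big(2B_k(2e\delta_2),\ e^{k+1}B_k(2\delta_2)\big)$. If $\delta_1>0$, then $U_k/B_k(2\delta_2)\to1$ as $\delta_2\to0$.
\item[(b)] $E_k^{\rm mix}(\beta)=B_k(\beta)$ for every $\beta\in[0,1]$.
\item[(c)] Let an estimate of $\Delta(\pi)$ be any function, possibly nonlinear, of the source MDP, the two policies, and all the numbers $F_n(X,Y)$ with $|Y|\le k$. Its error is at least $B_k(2\delta_2)/2$ on some $(\delta_1,\delta_2)$-close instance.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. Part (a) and Eq.~\eqref{eq:Bk} give
\[
U_k\le\frac{2RH}\gamma\Big(\frac{2e\gamma H\delta_2}{1+2e\gamma H\delta_2}\Big)^{k+1}.
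\]
So the error decays geometrically in $k$ at every radius, while the bound for the uncut series decays only when $2\gamma H\delta_2<1$. Degree $O((1+H\delta_2)\log(1/\varepsilon))$ is enough for error $\varepsilon RH$, where $\varepsilon\le1/2$. Part (c) shows that unlimited computation in the source does not change the order of the error.

\section{The Higher-Order RPO Algorithm}
The surrogates in Eq.~\eqref{eq:Lk} need only trajectories of the old policy. Suppose that $\pi(\cdot|s)$ is absolutely continuous with respect to $\pi'(\cdot|s)$, and put $w_t=\pi(a_t|s_t)/\pi'(a_t|s_t)$. Importance weighting at the steps in $Y$ gives
\begin{equation}\label{eq:is}
L^{k,N}_{\pi'}(\pi)=\big(\E_{\P',\pi'}-\E_{\P,\pi'}\big)\sum_{n=1}^N\gamma^{n-1}r_n\sum_{j=0}^ke_{j,n},
\qquad e_{j,n}=\sum_{S\subseteq[n],\,|S|=j}\ \prod_{t\in S}(w_t-1).
\end{equation}
The recursion $e_{j,n}=e_{j,n-1}+(w_n-1)e_{j-1,n-1}$ costs $O(k)$ operations per step, and no term multiplies more than $k$ ratios. Algorithm~\ref{alg} adds this correction to the source return. Optimizing a cheap model plus a first-order correction is an established idea \citep{abbeel2006,woodworth2023}. Theorem~\ref{thm:higher} supplies an explicit valid penalty for every order.

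\begin{algorithm}[h]
\caption{Higher-Order Relative Policy Optimization}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a degree $k\ge1$, a bound $\delta_1$, a policy class $\Pi$, and $\pi^{(0)}\in\Pi$.
\FOR{$i=0,1,\dots$}
\STATE \textbf{1.} Run $\pi^{(i)}$ in both environments and form $L^{k,\infty}_{\pi^{(i)}}$.
\STATE \textbf{2.} Let $\pi^{(i+1)}$ maximize $\Psi_i(\pi)=J(\P,\pi)+L^{k,\infty}_{\pi^{(i)}}(\pi)-\lambda_kD(\pi,\pi^{(i)})^{k+1}$ over $\Pi$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let the MDPs be finite, let $\Pi$ be compact, and let the surrogate be evaluated exactly. For every $\delta_1\in[0,1]$,
\[
J(\P',\pi^{(i+1)})\ge\max_{\pi\in\Pi}\Big[J(\P',\pi)-2\lambda_kD(\pi,\pi^{(i)})^{k+1}\Big]\ge J(\P',\pi^{(i)}).
\]
The improvement is strict if the target return has a positive derivative at $\pi^{(i)}$ along some differentiable curve in $\Pi$.
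\end{proposition}

The proof is in Appendix~\ref{app:alg}. The guarantee of \citet{xu2024} requires the surrogate gain to exceed a constant that stays positive for $\delta_1>0$, which leads them to retrain the source dynamics. Proposition~\ref{prop:alg} holds with the source left unchanged.

\section{Numerical Illustration}
We ran no learning experiments. The table below evaluates Eqs.~\eqref{eq:old}, \eqref{eq:C1}, \eqref{eq:taylor} and~\eqref{eq:Bk} at $R=1$, $\gamma=0.99$, $\delta_1=0.2$ and $\delta_2=0.001$. Returns lie in $[0,100]$.
\begin{center}
\begin{tabular}{l|cc}
\hline
Surrogate and bound & Guaranteed error & Worst-case lower bound\\
\hline
$L_{\pi'}$, \citet{xu2024} & 2360 & --\\
$L_{\pi'}$, Theorem~\ref{thm:exact} & 21.8 & 21.8\\
degree 1 & 3.96 & 2.75\\
degree 3 & 0.156 & 0.075\\
degree 5 & 0.0061 & 0.0020\\
\hline
\end{tabular}
\end{center}

\section{Future Work}
Our results, like Eq.~\eqref{eq:old}, concern exact expectations. The estimator in Eq.~\eqref{eq:is} uses target returns where RPO uses a source critic, so it can have a larger variance. The best degree for a given sample size remains to be found. The exact value of $E_k$ at a fixed total variation radius is also open. Finally, the transition update of \citet{xu2024} involves three dynamics functions, and finding its exact constant would require going beyond pairs.

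\begin{thebibliography}{99}
\bibitem[Abbeel et~al.(2006)]{abbeel2006} Abbeel, P.; Quigley, M.; and Ng, A.~Y. 2006. Using inaccurate models in reinforcement learning. In \emph{ICML}.
\bibitem[Achiam et~al.(2017)]{achiam2017} Achiam, J.; Held, D.; Tamar, A.; and Abbeel, P. 2017. Constrained policy optimization. In \emph{ICML}.
\bibitem[Blackwell(1953)]{blackwell1953} Blackwell, D. 1953. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2).
\bibitem[Dong et~al.(2022)]{dong2022} Dong, J.; Roth, A.; and Su, W.~J. 2022. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society B}, 84(1).
\bibitem[Hemo et~al.(2026)]{hemo2026} Hemo, O.; Sefi, I.; Mutti, M.; Tamar, A.; and Levy, K.~Y. 2026. Simulation-aided reinforcement learning with control variates. arXiv:2611.12643.
\bibitem[Janner et~al.(2019)]{janner2019} Janner, M.; Fu, J.; Zhang, M.; and Levine, S. 2019. When to trust your model: Model-based policy optimization. In \emph{NeurIPS}.
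\bibitem[Kaas and Buhrman(1980)]{kaas1980} Kaas, R.; and Buhrman, J.~M. 1980. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34(1).
\bibitem[Kairouz et~al.(2015)]{kairouz2015} Kairouz, P.; Oh, S.; and Viswanath, P. 2015. The composition theorem for differential privacy. In \emph{ICML}.
\bibitem[Kakade and Langford(2002)]{kakade2002} Kakade, S.; and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In \emph{ICML}.
\bibitem[Kearns and Singh(2002)]{kearns2002} Kearns, M.; and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49.
\bibitem[Lobel and Parr(2024)]{lobel2024} Lobel, S.; and Parr, R. 2024. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.
\bibitem[Luo et~al.(2019)]{luo2019} Luo, Y.; Xu, H.; Li, Y.; Tian, Y.; Darrell, T.; and Ma, T. 2019. Algorithmic framework for model-based deep reinforcement learning with theoretical guarantees. In \emph{ICLR}.
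\bibitem[Metelli et~al.(2018)]{metelli2018} Metelli, A.~M.; Mutti, M.; and Restelli, M. 2018. Configurable Markov decision processes. In \emph{ICML}.
\bibitem[Ping et~al.(2026)]{ping2026} Ping, B.; Zhou, X.; Qi, P.; Luo, M.; Bo, L.; and Pang, T. 2026. Flow-DPPO: Divergence proximal policy optimization for flow matching models. arXiv:2606.11025.
\bibitem[Qi et~al.(2026)]{qi2026} Qi, P.; Zhou, X.; Liu, Z.; Pang, T.; Du, C.; Lin, M.; and Lee, W.~S. 2026. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879.
\bibitem[Rakhsha et~al.(2022)]{rakhsha2022} Rakhsha, A.; Wang, A.; Ghavamzadeh, M.; and Farahmand, A. 2022. Operator splitting value iteration. In \emph{NeurIPS}.
\bibitem[Schulman et~al.(2015)]{schulman2015} Schulman, J.; Levine, S.; Abbeel, P.; Jordan, M.; and Moritz, P. 2015. Trust region policy optimization. In \emph{ICML}.
\bibitem[Tang et~al.(2020)]{tang2020} Tang, Y.; Valko, M.; and Munos, R. 2020. Taylor expansion policy optimization. In \emph{ICML}.
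\bibitem[Woodworth et~al.(2023)]{woodworth2023} Woodworth, B.; Mishchenko, K.; and Bach, F. 2023. Two losses are better than one: Faster optimization using a cheaper proxy. In \emph{ICML}.
\bibitem[Xu et~al.(2024)]{xu2024} Xu, J.; Zhou, C.; Zhang, Y.; Wang, B.; and Han, L. 2024. Relative policy-transition optimization for fast policy transfer. In \emph{AAAI}. arXiv:2206.06009.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}
\begin{proof}
For a word $(\xi,\zeta)\in\Xi^n\times\Z^n$, let $f_n(\xi,\zeta)\in[0,R]$ be the expectation of $r_n$ when $a_t\sim M(\cdot|s_t,\zeta_t)$ and $s_{t+1}\sim K(\cdot|s_t,a_t,\xi_t)$. Draw the word from $\mu_X\otimes\nu_Y$. Each letter is then independent of everything generated before it is used, so the trajectory follows the hybrid process. Hence
\[
F_n(X,Y)=\int f_n\,d(\mu_X\otimes\nu_Y),\qquad
\Lambda=\sum_n\gamma^{n-1}\int f_n\,dm_n .
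\]
Since $m_n$ has total mass zero, $|\int f_n\,dm_n|=|\int(f_n-R/2)\,dm_n|\le\frac R2\|m_n\|$.

For equality, let the states be all finite words, starting from the empty word, and let $\A=\Z$. At every state take $\pi'=\nu_0$ and $\pi=\nu_1$. After action $\zeta$, the environment draws $\xi$ and appends $(\xi,\zeta)$ to the state. It draws $\xi$ from $\mu_0$ in the source and from $\mu_1$ in the target. This instance is dominated. Let $W_n$ be the negative set in a Hahn decomposition of $m_n$. Pay $R$ on arrival at a word in $\bigcup_nW_n$, and $0$ otherwise. Then $f_n=R\mathbf 1_{W_n}$ and $\int f_n\,dm_n=-\frac R2\|m_n\|$ for all $n$. Replacing $r$ by $R-r$ reverses the sign.
\end{proof}

We can truncate this instance by making words of length $N$ absorbing, with no further reward. This keeps exactly the terms $n\le N$. If $\Xi$ and $\Z$ are finite, finite instances therefore approach the bound.

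\section{Auxiliary Lemmas}
\begin{lemma}\label{lem:tv}
Let $\Xi=\Z=\{\circ,0,1\}$. Let $\mu_i$ put mass $p$ on $\circ$ and $\delta_1$ on $i$, and let $\nu_i$ put mass $q$ on $\circ$ and $\delta_2$ on $i$. An instance is dominated by these measures if and only if it is $(\delta_1,\delta_2)$-close.
\end{lemma}
\begin{proof}
Markov kernels do not increase total variation, so domination implies closeness. Conversely, the measure $\P(\cdot|s,a)\wedge\P'(\cdot|s,a)$ has mass at least $p$. Scale it down to a measure $\kappa$ of mass $p$, and put
\[
K(\cdot|s,a,\circ)=\frac\kappa p,\qquad
K(\cdot|s,a,0)=\frac{\P(\cdot|s,a)-\kappa}{\delta_1},\qquad
K(\cdot|s,a,1)=\frac{\P'(\cdot|s,a)-\kappa}{\delta_1}.
\]
The kernel is arbitrary at letters of probability zero. The construction of $M$ is identical.
\end{proof}

We use the following description of these measures. For a word, let $A=\{t:\xi_t\ne\circ\}$ and $B=\{t:\zeta_t\ne\circ\}$. Under every $\mu_X\otimes\nu_Y$, the pair $(A,B)$ has the same law: all memberships are independent, with probability $\delta_1$ for $A$ and $\delta_2$ for $B$. Given $(A,B)$, the measure is a unit mass at the word whose $1$s occupy $X\cap A$ and $Y\cap B$. Denote this unit mass by $\pt{X\cap A,Y\cap B}$. Different pairs $(A,B)$ give disjoint sets of words, so
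\begin{equation}\label{eq:flags}
\|m_n\|=\E_{A,B}\Big\|\sum_{X,Y}c_n(X,Y)\pt{X\cap A,Y\cap B}\Big\| .
\end{equation}
In particular, $\|\mu_{[n]}-\mu_\emptyset\|=2(1-p^n)$ and $\|\nu_{[n]}-\nu_\emptyset\|=2(1-q^n)$.

\begin{lemma}\label{lem:bin}
For integers $n,\ell\ge1$ and real $x\ge0$,
\[
\Pr\big(\Bin(n,\min(1,x))\ge\ell\big)\ge\min\Big(\tfrac12,\ \tbinom n\ell(x/e)^\ell\Big).
\]
\end{lemma}
\begin{proof}
Both sides vanish if $\ell>n$, so let $\ell\le n$. If the mean of a binomial distribution is an integer, it is also the median \citep{kaas1980}. By monotonicity in $x$, the probability is therefore at least $1/2$ when $x\ge\ell/n$. When $x<\ell/n$, it is at least $\binom n\ell x^\ell(1-\ell/n)^{n-\ell}$. The last factor equals $1$ if $n=\ell$, and otherwise equals $(1+\frac\ell{n-\ell})^{-(n-\ell)}\ge e^{-\ell}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
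\begin{proof}
Apply Lemmas~\ref{lem:ext} and~\ref{lem:tv} to $\Lambda=\Delta(\pi)-L_{\pi'}(\pi)$. By Eqs.~\eqref{eq:hD} and~\eqref{eq:hL},
\begin{equation}\label{eq:mn}
m_n=(\mu_{[n]}-\mu_\emptyset)\otimes\nu_{[n]}-\sum_{t=1}^n(\mu_{[t]}-\mu_{[t-1]})\otimes\nu_{\{t\}} .
\end{equation}

\emph{Computing the norm.} Fix $A=\{t_1<\dots<t_\ell\}$ and $B$, and write $A_j=\{t_1,\dots,t_j\}$. The measure inside the norm in Eq.~\eqref{eq:flags} is
\begin{equation}\label{eq:cond}
\pt{A_\ell,B}-\pt{A_0,B}-\sum_{j=1}^\ell\Big(\pt{A_j,B\cap\{t_j\}}-\pt{A_{j-1},B\cap\{t_j\}}\Big).
\end{equation}
Let $h(A,B)$ be half of its norm. It is zero if $\ell=0$, and it is zero by telescoping if $B=\emptyset$. Otherwise, group the terms by their second coordinate.
\begin{itemize}
\item The first two terms contribute $1$ to $h$.
\item Each $j$ with $t_j\in B$ contributes $1$.
\item The indices $j$ with $t_j\notin B$ form some number $\omega$ of maximal runs of consecutive integers. A run $j_1,\dots,j_2$ telescopes to $\pt{A_{j_1-1},\emptyset}-\pt{A_{j_2},\emptyset}$. Different runs give different points, so the runs contribute $\omega$.
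\end{itemize}
Two groups share a second coordinate only when $B=\{t_j\}$. Their sum is then $\pt{A_\ell,B}+\pt{A_{j-1},B}-\pt{A_0,B}-\pt{A_j,B}$, whose half-norm is $2-\mathbf 1[j=1]-\mathbf 1[j=\ell]$. Thus, for $\ell\ge1$ and every $B$,
\[
h(A,B)=1+|A\cap B|+\omega-\mathbf 1[B=\{t_1\}]-\mathbf 1[B=\{t_\ell\}]-2\cdot\mathbf 1[B=\emptyset].
\]
A run starts at $j=1$ with probability $q$, and at each $j\ge2$ with probability $\delta_2q$. Consequently,
\begin{align}
\E_B\,h(A,B)&=1+\ell\delta_2+q+(\ell-1)\delta_2q-2\delta_2q^{n-1}-2q^n\nonumber\\
&=2(1-q^{n-1})+(\ell-1)(1-q^2).\label{eq:givenA}
\end{align}
Averaging over $\ell\sim\Bin(n,\delta_1)$, with $h=0$ at $\ell=0$, gives
\begin{equation}\label{eq:cn}
\tfrac12\|m_n\|=2(1-p^n)(1-q^{n-1})+(1-q^2)(n\delta_1-1+p^n).
\end{equation}
Eq.~\eqref{eq:C1} now follows from
\begin{align*}
\sum_n\gamma^{n-1}(1-p^n)(1-q^{n-1})&=H-H_q-pH_p+pH_{pq},\\
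\sum_n\gamma^{n-1}(n\delta_1-1+p^n)&=\delta_1H^2-\delta_1HH_p=\gamma\delta_1^2H^2H_p .
\end{align*}

\emph{The simple bound.} The quantity in Eq.~\eqref{eq:givenA} is at most $2(n-1)\delta_2$ for $\ell=1$, and at most $4(n-1)\delta_2$ for $2\le\ell\le n$. Hence
\[
\tfrac12\|m_n\|\le2(n-1)\delta_2\,\E\min(\ell,2)\le2(n-1)\delta_2\min(n\delta_1,2).
\]
Since $\sum_n\gamma^{n-1}(n-1)=\gamma H^2$ and $\sum_n\gamma^{n-1}n(n-1)=2\gamma H^3$, this proves the first inequality in Eq.~\eqref{eq:C1simple}. The second holds because $C_1\ge4\gamma RH^3\delta_1\delta_2$.

\emph{A finite extremal instance.} Put $\Gamma_{ij}=\{\circ,i\}\times\{\circ,j\}$ and $\Omega_i=\{i\}\times\{\circ,1\}$. Over the alphabet $\Xi\times\Z$, consider the regular languages
\[
\mathcal L_1=\Gamma_{11}^*,\qquad\mathcal L_2=\Gamma_{01}^*,\qquad
\mathcal L_3=\Gamma_{10}^*\,\Omega_1\,\Gamma_{00}^*,\qquad
\mathcal L_4=\Gamma_{10}^*\,\Omega_0\,\Gamma_{00}^* .
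\]
The coefficient of a word in Eq.~\eqref{eq:cond} is $\mathbf 1_{\mathcal L_1}-\mathbf 1_{\mathcal L_2}-\mathbf 1_{\mathcal L_3}+\mathbf 1_{\mathcal L_4}$. There are no multiplicities, because the middle position is the last $t$ with $\xi_t=1$ in $\mathcal L_3$ and the first $t$ with $\xi_t=0$ in $\mathcal L_4$. The words with a negative coefficient thus form a regular language that does not depend on the parameters. In the construction of Appendix~\ref{app:ext}, store only the state of a deterministic finite automaton for this language, and pay $R$ on every transition into an accepting state. The instance is still dominated, and $\int f_n\,dm_n=-\frac R2\|m_n\|$ for every $n$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
\begin{proof}
Use Eq.~\eqref{eq:hG} and the identity $\sum_{t\le n}[F_n([t],\emptyset)-F_n([t-1],\emptyset)]=F_n([n],\emptyset)-F_n(\emptyset,\emptyset)$. The $n$th term of the error becomes
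\[
F_n([n],[n])-F_n([n],\emptyset)-\sum_{t=1}^n\big[F_n([t],\{t\})-F_n([t],\emptyset)\big].
\]
Given $(A,B)$, the corresponding measure is
\[
\pt{A,B}+\sum_{t\in B}\pt{A\cap[t],\emptyset}-\pt{A,\emptyset}-\sum_{t\in B}\pt{A\cap[t],\{t\}} .
\]
It is zero for $B=\emptyset$. Otherwise it has $|B|+1$ negative unit masses at distinct points, and its half-norm is the number of these that meet no positive mass. The point $\pt{A,\emptyset}$ meets one exactly when $A\subseteq[\max B]$. The point $\pt{A\cap[t],\{t\}}$ meets one exactly when $B=\{t\}$ and $A\subseteq[t]$. Summing over $t=\max B$,
\[
\tfrac12\|m_n\|=n\delta_2+(1-q^n)-\sum_{t=1}^n\delta_2(1+q^{t-1})(pq)^{n-t}.
\]
Therefore
\[
\sum_n\gamma^{n-1}\tfrac12\|m_n\|=\delta_2H^2+\delta_2HH_q-\delta_2(H+H_q)H_{pq}=\delta_2(H+H_q)(H-H_{pq}).
\]
Lemmas~\ref{lem:ext} and~\ref{lem:tv} give the bound and its attainment. The last claim follows from $H_q,H_{pq}\le H$ and $H-H_{pq}=\gamma(1-pq)HH_{pq}$.
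\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
\begin{proof}
Let $\Phi$ be the standard normal distribution function and put $\tau(g)=2\Phi(g/2)-1$. Two normal laws with a common covariance and Mahalanobis distance $g$ have total variation distance $\tau(g)$. Choose $g_1,g_2>0$ with $\tau(g_j)=\delta_j$, and set $\mu_i=\mathcal N(ig_1,1)$ and $\nu_i=\mathcal N(ig_2,1)$.

These measures dominate the instance. Fix $(s,a)$, with means $b_0,b_1$ and covariance $\Sigma$. Since $\delta_1<1$, we have $b_1-b_0=g_1\Sigma^{1/2}v$, where the solution $v$ of least norm satisfies $|v|\le1$. Let $K$ output
\[
b_0+\Sigma^{1/2}\big(\xi v+(I-vv^\top)^{1/2}Z\big),\qquad Z\sim\mathcal N(0,I).
\]
For $\xi\sim\mu_i$ this has law $\mathcal N(b_i,\Sigma)$. The policies are handled in the same way.

By telescoping, Eq.~\eqref{eq:mn} can be written as
\begin{equation}\label{eq:mn2}
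m_n=(\mu_{[n]}-\mu_\emptyset)\otimes(\nu_{[n]}-\nu_\emptyset)-\sum_{t=1}^n(\mu_{[t]}-\mu_{[t-1]})\otimes(\nu_{\{t\}}-\nu_\emptyset).
\end{equation}
The function $\tau$ is concave on $[0,\infty)$ and vanishes at $0$. So $\|\mu_{[n]}-\mu_\emptyset\|=2\tau(\sqrt n\,g_1)\le2\sqrt n\,\delta_1$, and likewise for $\nu$. Each term of the sum has norm $4\delta_1\delta_2$. Thus $\frac12\|m_n\|\le4n\delta_1\delta_2$, and Lemma~\ref{lem:ext} gives the upper bound.

The truncated instance of Appendix~\ref{app:ext} is Gaussian: store the step count and the letters in $\mathbb R^{2N+1}$, so that each transition has covariance of rank at most one. Hence $C_1^{\rm G}=\frac R2\sum_n\gamma^{n-1}\|m_n\|$. By Eq.~\eqref{eq:mn2}, as $g_1,g_2\to0$, the density of $m_n/(g_1g_2)$ with respect to $\mu_\emptyset\otimes\nu_\emptyset$ converges pointwise to $\sum_{t\ne t'}\xi_t\zeta_{t'}$. Given $\sum_t\xi_t$ and $\sum_t\zeta_t$, this limit has conditional mean $(1-1/n)(\sum_t\xi_t)(\sum_t\zeta_t)$. Its mean absolute value is therefore at least $(n-1)c^2$, where $c=\E|\xi_1|$. Also $\delta_j/g_j\to c/2$. Fatou's lemma gives $\liminf\frac12\|m_n\|/(\delta_1\delta_2)\ge2(n-1)$. A second use of Fatou's lemma, for the sum over $n$, finishes the proof.
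\end{proof}

\section{Proof of Theorem~\ref{thm:higher}}\label{app:higher}
\begin{proof}
Use the measures of Lemma~\ref{lem:tv}. Let $d_S=\sum_{Y\subseteq S}(-1)^{|S\setminus Y|}\nu_Y$. This is the product with factor $\nu_1-\nu_0$ on $S$ and $\nu_0$ elsewhere, so $\nu_{[n]}=\sum_{S\subseteq[n]}d_S$. The absolute coefficient sums of $\Lambda=\Delta(\pi)-L^{k,N}_{\pi'}(\pi)$ grow polynomially in $n$, so Lemma~\ref{lem:ext} applies, with
\[
m_n=(\mu_{[n]}-\mu_\emptyset)\otimes\sum_{|S|>k}d_S\quad(n\le N),\qquad
m_n=(\mu_{[n]}-\mu_\emptyset)\otimes\nu_{[n]}\quad(n>N).
\]
Group the sets $S$ with $|S|>k$ by the set $T$ of their $k+1$ smallest elements. The sum over one group is a product measure. Its factors are $\nu_1-\nu_0$ on $T$, $\nu_0$ at the other positions before $\max T$, and $\nu_1$ after $\max T$. Its norm is $(2\delta_2)^{k+1}$. Hence
\[
\tfrac12\|m_n\|\le(1-p^n)\tbinom n{k+1}(2\delta_2)^{k+1}\quad(n\le N),\qquad
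\tfrac12\|m_n\|=1-p^n\quad(n>N).
\]
As $\binom n{k+1}$ is nondecreasing in $n$, the stated cutoff selects the smaller expression for every $n$. This gives the bound $U_k$. Both $U_k$ and the error for $N=\infty$ are at most $R\sum_n\gamma^{n-1}(1-p^n)\binom n{k+1}(2\delta_2)^{k+1}$. This sum is at most $\lambda_k\delta_2^{k+1}$, because $1-p^n\le\min(1,(n+1)\delta_1)$ and
\[
\sum_n\gamma^{n-1}\tbinom n{k+1}=\gamma^kH^{k+2},\qquad
\sum_n\gamma^{n-1}(n+1)\tbinom n{k+1}=(k+2)\gamma^kH^{k+3}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\begin{proof}
We first check the closed form in Eq.~\eqref{eq:Bk}, which is trivial for $\beta=0$. Let $T$ be the time of the $(k+1)$st success in independent trials of probability $\beta$. For $y\in[0,1)$,
\[
\sum_ny^n\Pr(\Bin(n,\beta)>k)=\frac{\E y^T}{1-y}=\frac1{1-y}\Big(\frac{y\beta}{1-y(1-\beta)}\Big)^{k+1}.
\]
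Apply this with $y=\gamma$ and $y=\gamma p$.

\emph{The hard instance.} The actions are $0,+1,-1$. A state is $(z,j,\sigma)$ with $z\in\{0,\pm1\}$, $j\in\{0,\dots,k+1\}$ and $\sigma\in\{\pm1\}$. The initial state is $(0,0,1)$. If $j\le k$, an action $a\ne0$ changes $(j,\sigma)$ to $(j+1,a\sigma)$. In all other cases $(j,\sigma)$ is unchanged. Independently, at each step $z=0$ changes with probability $\delta_1$, to $+1$ in the target and to $-1$ in the source. A nonzero $z$ never changes. The reward for a transition into $(z,j,\sigma)$ is
\[
\tfrac R2\big(1+z\sigma\mathbf 1[j=k+1]\big).
\]
For $u\in[-1,1]^{k+1}$, let $\pi_u$ play $\pm1$ with probabilities $\beta(1\pm u_{j+1})/2$ when $j\le k$, and play $0$ otherwise. The times of the nonzero actions have a law that does not depend on $u$. Given these times, the signs are independent with means $u_1,u_2,\dots$. After $n$ steps, $z$ has mean $1-p^n$ in the target and $-(1-p^n)$ in the source. Therefore
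\begin{equation}\label{eq:parity}
\Delta(\pi_u)=B_k(\beta)\,u_1u_2\cdots u_{k+1}.
\end{equation}
We now use the standard orthogonality of parity to polynomials of lower degree. If $\deg f\le k$, then $f(\pi_u)$ has degree at most $k$ in $u$, so each of its monomials omits some $u_j$. For $u$ uniform on $\{\pm1\}^{k+1}$, it follows that
\[
\E_u\big[(\Delta(\pi_u)-f(\pi_u))\,u_1\cdots u_{k+1}\big]=B_k(\beta).
\]
Hence $|\Delta(\pi_u)-f(\pi_u)|\ge B_k(\beta)$ for some $u$.

\emph{Part (a).} Take $\beta=\min(1,2\delta_2)$ and $\pi'=\pi_{(0,\dots,0)}$. Then $D(\pi_u,\pi')\le\beta/2\le\delta_2$, which proves $E_k\ge B_k(2\delta_2)$. The cutoff in Theorem~\ref{thm:higher} does not depend on $\pi$, so $E_k\le U_k$. Lemma~\ref{lem:bin} with $\ell=k+1$, applied term by term with $x=2e\delta_2$ and with $x=2\delta_2$, gives the two bounds on $U_k$. As $\delta_2\to0$, dominated convergence shows that $U_k/(2\delta_2)^{k+1}$ and $B_k(2\delta_2)/(2\delta_2)^{k+1}$ both tend to $R\sum_n\gamma^{n-1}(1-p^n)\binom n{k+1}$. This limit is positive when $\delta_1>0$.

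\emph{Part (b).} Let $\pi'$ always play $0$. Every $\pi_u$ is then a mixture update with weight $\beta$, which gives the lower bound. For the upper bound, any mixture update is dominated by the following pair: $\nu_0$ is the unit mass at $\circ$, and $\nu_1$ puts mass $1-\beta$ on $\circ$ and $\beta$ on $1$. Take the polynomial
\[
f(\pi)=\sum_{n\ge1}\gamma^{n-1}\sum_{S\subseteq[n],\,|S|\le k}\ \sum_{Y\subseteq S}(-1)^{|S\setminus Y|}(1-\beta)^{n-|Y|}\big[F_n([n],Y)-F_n(\emptyset,Y)\big].
\]
The measure $\sum_{Y\subseteq S}(-1)^{|S\setminus Y|}(1-\beta)^{n-|Y|}\nu_Y$ is the product with factor $\nu_1-(1-\beta)\nu_0$ on $S$ and $(1-\beta)\nu_0$ elsewhere. It equals the restriction of $\nu_{[n]}$ to the word whose $1$s occupy $S$. So for $\Lambda=\Delta(\pi)-f(\pi)$, the measure $m_n$ is the product of $\mu_{[n]}-\mu_\emptyset$ with the restriction of $\nu_{[n]}$ to words with more than $k$ ones. Thus $\frac12\|m_n\|=(1-p^n)\Pr(\Bin(n,\beta)>k)$, and Lemma~\ref{lem:ext} gives $|\Lambda|\le B_k(\beta)$.

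\emph{Part (c).} Modify the instance of part (a) so that $z$ stays at $0$ in the source. Consider two targets, which move $z$ to $+1$ and to $-1$, respectively, with probability $\delta_1$ per step. Take $\pi=\pi_{(1,\dots,1)}$. As in Eq.~\eqref{eq:parity}, the two values of $\Delta(\pi)$ are $\pm B_k(2\delta_2)/2$. In a hybrid process with $|Y|\le k$, condition on the times of the nonzero actions. If there are $k+1$ of them, at least one sign was drawn from $\pi'$, and that sign is uniform and independent of the other signs and of $z$. Hence $F_n(X,Y)=R/2$ for both targets. The estimate is the same for both, so it errs by at least $B_k(2\delta_2)/2$ on one of them.
\end{proof}

\section{Proof of Proposition~\ref{prop:alg}}\label{app:alg}
\begin{proof}
Eq.~\eqref{eq:taylor} with $\delta_2=D(\pi,\pi^{(i)})$ gives, for every $\pi$,
\[
J(\P',\pi)-2\lambda_kD(\pi,\pi^{(i)})^{k+1}\le\Psi_i(\pi)\le J(\P',\pi).
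\]
Since $J(\P',\pi^{(i+1)})\ge\Psi_i(\pi^{(i+1)})=\max_\Pi\Psi_i$, the first inequality follows. Taking $\pi=\pi^{(i)}$ gives the second. Along a curve with parameter $h\downarrow0$ and return derivative $c>0$, the return increases by $ch+o(h)$. The penalty is $O(h^{k+1})=o(h)$ because $k\ge1$. The improvement is therefore strict.
\end{proof}

\end{document}
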